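# A SQUARE-FUNCTION FORM OF THE SEMISMOOTHNESS OF THE MATRIX ABSOLUTE VALUE

Claude

*Autonomous unpublished manuscript*

The absolute value of a symmetric matrix and the projection onto the semidefinite cone are strongly semismooth, but the constant in this statement blows up when a nonzero eigenvalue of the base point tends to zero. This paper shows that, along each fixed ray, the relative semismoothness remainder is square integrable over all scales, with a bound that depends neither on the base point nor on the size of the matrices. The estimate belongs to a family of weighted inequalities that is sharp up to constants and implies strong semismoothness. A second result bounds the quadratic variation of the derivative along any line by a universal multiple of the product of the spectral and nuclear norms of the direction.

**1. Introduction.** Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm $\|\cdot\|$. Let $F(X):=|X|=\sqrt{X^2}$, and let $\partial F_X$ be Clarke's generalized derivative of $F$ at $X$. For $X,H\in\mathcal S^n$ and $t>0$, put
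$$\rho(t):=\max\{\|F(X+tH)-F(X)-tV(H)\| : V\in\partial F_{X+tH}\}.$$
This remainder governs the error of a nonsmooth Newton step (Qi and Sun 1993). The remainder of the semidefinite projection $[X]_+=(X+|X|)/2$ is $\rho/2$. Sun and Sun (2002, Theorem 4.13) proved that $F$ is strongly semismooth: it is directionally differentiable and, for each fixed $X$, $\rho(t)=O(t^2)$ as $t\downarrow0$, uniformly over $\|H\|=1$.

Their theorem has been extended to general functions of symmetric matrices (Chen et al. 2003), to Euclidean Jordan algebras (Sun and Sun 2008), and to spectral operators (Ding et al. 2020). It fails for projections onto slices of the cone (Chen et al. 2025), although every semialgebraic Lipschitz map is semismooth of some order (Bolte et al. 2009). At a nonsingular $X$, Kang et al. (2026) sharpened the quadratic linearization error by replacing one factor $H$ with its off-diagonal block.

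The estimates in these papers concern a fixed base point. Some dependence on that point is unavoidable in a pointwise bound. If $n=1$, $X=\sigma>0$, and $H=-1$, then $\rho(t)=2\sigma$ for $t>\sigma$, so $\rho(t)/t$ does not tend to zero uniformly in $X$. Bounds free of both the dimension and the spectral gap are known for Lipschitz continuity (Davies 1988, Caspers et al. 2015), and gap-free bounds are known for approximate projections (Goulart et al. 2020). They do not say that $\rho(t)/t$ is ever small.

We show that semismoothness becomes uniform once all scales are considered together. There is a universal constant $\gamma_0$ such that
$$\int_0^\infty\Big(\frac{\rho(t)}{t}\Big)^2\frac{dt}{t}\le\gamma_0\|H\|^2\qquad\text{for all } n \text{ and all } X,H\in\mathcal S^n. \tag{1}$$
Thus, on each ray, the relative remainder exceeds $\varepsilon$ only on a set of logarithmic measure $O(\varepsilon^{-2})$, however many small eigenvalues $X$ has. Inequality (1) is the case $\theta=0$ of our main result, Theorem 4.1, whose cases $0<\theta<1$ yield the quadratic estimate of Sun and Sun. The direction must be held fixed in (1); see Example 4.3.

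Square functions of this type are familiar from Dorronsoro (1985), where they are controlled on average over the base point. Here the bound holds at every base point. To our knowledge, neither (1) nor the variation bound in Theorem 4.5 has appeared before.

The proof starts from an entrywise formula of Sun and Sun (2002). We also borrow the symmetric scaling of a perturbation from the Birman–Schwinger principle, and the handling of divided differences from the theory of double operator integrals. Section 2 contains two preliminary estimates, and §3 uses them to majorize the remainder. The main results and their consequences are in §4.

We use the following notation.

- $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values of a complex matrix $A$, padded with zeros. The Schatten norm is $\|A\|_p:=(\sum_j s_j(A)^p)^{1/p}$, and $\|A\|_\infty:=s_1(A)$. We freely use Hölder's inequality for these norms and $s_{j+k-1}(AB)\le s_j(A)s_k(B)$ (Bhatia 1997).
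- $\mathrm i$ is the imaginary unit, $\top$ denotes transposition, and $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise.
- $Y:=X+H$. The eigenpairs of $X$ and $Y$ are $(\sigma_k,x_k)$ and $(\lambda_i,y_i)$, with real orthonormal eigenvectors, and $P_{ik}:=y_i^\top x_k$.
- $1_{\mathcal I}(X)$ is the spectral projection of $X$ for an interval $\mathcal I$.
- A number $\theta\in[0,1)$ is fixed, and $r:=3+\theta$. We write $\alpha\lesssim\beta$ if $\alpha\le\gamma\beta$ with $\gamma$ depending only on $\theta$.

**2. Preliminary estimates.**

**2.1. Summation over scales.** The first lemma is an instance of the $J$-method of real interpolation (Bergh and Löfström 1976). We give a direct proof.

LEMMA 2.1. *Let $(a,b)$ be $(r/2,2)$ or $(r,4)$. Let $Z(\eta)$, $\eta>0$, be a measurable family of matrices with $\|Z(\eta)\|_\infty\lesssim1$ and $\|Z(\eta)\|_a^a\lesssim\nu(\eta)$, where $\int_0^\infty\nu(\eta)\eta\,d\eta<\infty$. Then*
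$$\Big\|\int_0^\infty\eta^{2/b}Z(\eta)\frac{d\eta}{\eta}\Big\|_b^b\lesssim\int_0^\infty\nu(\eta)\,\eta\,d\eta .$$

PROOF. We may assume $\|Z\|_\infty\le1$. Let $\alpha:=2/b$. Since $1<a<b$, we can fix $\beta\in(\alpha a,2)$. Denote the matrix integral by $S$, and its part over $(\xi,\infty)$ by $S_\xi$. Then $\|S-S_\xi\|_\infty\le\xi^\alpha/\alpha$, and the triangle and Hölder inequalities give
$$\|S_\xi\|_a^a\lesssim\xi^{\alpha a}\int_\xi^\infty(\eta/\xi)^\beta\nu(\eta)\frac{d\eta}{\eta}.$$
These bounds also show that the integral converges absolutely. The number $n(\xi)$ of singular values of $S$ above $2\xi^\alpha/\alpha$ is at most $(\alpha/\xi^\alpha)^a\|S_\xi\|_a^a$. By the layer-cake formula,
$$\|S\|_b^b\lesssim\int_0^\infty\xi^2n(\xi)\frac{d\xi}{\xi}\lesssim\int_0^\infty\eta^\beta\nu(\eta)\int_0^\eta\xi^{2-\beta}\frac{d\xi}{\xi}\,\frac{d\eta}{\eta}\lesssim\int_0^\infty\nu(\eta)\,\eta\,d\eta.\qquad\square$$

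**2.2. The difference of two resolvents.** We measure $H$ relative to $X$ at each spectral scale $\eta$. The argument $\eta$ will usually be omitted.

DEFINITION 2.2. For $\eta>0$, let
$$\Lambda:=|X|+\eta I,\qquad C:=|X|\Lambda^{-1},\qquad D:=\eta\Lambda^{-1}=I-C,\qquad U:=C^{1/2}D^{\theta/2},$$
$$K:=\Lambda^{-1/2}H\Lambda^{-1/2},\qquad K_1:=K(I+K^2)^{-1},\qquad K_2:=K^2(I+K^2)^{-1},$$
and $T:=K(I+\mathrm iK)^{-1}=K_1-\mathrm iK_2$. With $a_j:=\min\{1,s_j(C^{1/2}K)\}$, define
$$N:=\sum_j a_j^r,\qquad M:=\|UK_2\|^2,\qquad \Omega(X,H):=\int_0^\infty(N+M)\,\eta\,d\eta .$$
The eigenvalues of $C$ and $D$ at $x_k$ are denoted by $c_k$ and $d_k$.

Since $N+M\le2n\min\{1,\|H\|_\infty/\eta\}^r$, the quantity $\Omega(X,H)$ is finite and continuous in $H$. Each of $T,K_1,K_2$ is a contraction, equals $K$ times a contraction, and equals its own transpose. Hence
$$s_j(C^{1/2}T)=s_j(TC^{1/2})\le a_j,\qquad s_j(C^{1/2}K_1)\le a_j,\qquad s_j(C^{1/2}K_2)\le a_j. \tag{2}$$

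Let $G:=(X-\mathrm i\eta I)^{-1}$, $B:=\eta^{1/2}\Lambda^{1/2}G$, and $\Delta:=\eta[(Y-\mathrm i\eta I)^{-1}-G]$. Then $\|B\|_\infty^2\le2$, $\|\Delta\|_\infty\le2$, and
$$y_i^\top\Delta x_k=\delta(\lambda_i,\sigma_k)P_{ik},\qquad \delta(\lambda,\sigma):=\frac{\eta(\sigma-\lambda)}{(\lambda-\mathrm i\eta)(\sigma-\mathrm i\eta)}. \tag{3}$$
The next lemma expands $\Delta$ without any smallness assumption on $H$.

LEMMA 2.3. *The matrix $Z:=\Delta+BTB$ satisfies $\|Z\|_\infty\le4$ and $\|Z\|_{r/2}^{r/2}\lesssim N$. Moreover, $\|\Delta C^{1/2}\|_r^r\lesssim N$.*

PROOF. The first bound is immediate. Let $E:=\Lambda G$. The eigenvalues of $E-\mathrm iI$ are $(|\sigma_k|-\mathrm i\sigma_k)/(\sigma_k-\mathrm i\eta)$, of modulus at most $2c_k$. Thus $E=\mathrm iI+C^{1/2}JC^{1/2}$ with $\|J\|_\infty\le2$.

The matrix $I+EK$ is similar to $I+GH=G(Y-\mathrm i\eta I)$, so it is invertible. The resolvent identity gives
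$$\Delta=-\eta GH(I+GH)^{-1}G=-BK(I+EK)^{-1}B .$$
We have $I+EK=(I+C^{1/2}JC^{1/2}T)(I+\mathrm iK)$. Therefore, with $L:=JC^{1/2}TC^{1/2}$, the matrix $I+L$ is invertible and
$$(I+C^{1/2}JC^{1/2}T)^{-1}=I-C^{1/2}(I+L)^{-1}JC^{1/2}T .$$
Consequently,
$$Z=B\,(TC^{1/2})\,(I+L)^{-1}J\,(C^{1/2}T)\,B. \tag{4}$$

The inverse in (4) may be large, but only in few directions. Let $q$ be the number of singular values of $L$ above $1/2$. By (2), $s_j(L)\le2a_j$, so $q\le4^rN$. On a subspace of codimension $q$ we have $\|(I+L)v\|\ge\|v\|/2$, whence $s_{q+1}((I+L)^{-1})\le2$. Now (2) and (4) yield $s_{q+2j-1}(Z)\le8a_j^2$ for all $j\ge1$. Therefore
$$\|Z\|_{r/2}^{r/2}\le4^{r/2}q+2\cdot8^{r/2}N\lesssim N .$$
Finally, $\|\Delta C^{1/2}\|_r\le2\|TC^{1/2}\|_r+\|Z\|_r$, because $B$ commutes with $C$. The last claim follows from (2) and the two bounds on $Z$. $\square$

**3. A majorant for the semismoothness remainder.** By Sun and Sun (2002, Theorems 4.6 and 4.8), $F$ is differentiable at $Y$ exactly when $Y$ is nonsingular, and then
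$$y_i^\top F'_Y(A)y_j=\omega(\lambda_i,\lambda_j)\,y_i^\top Ay_j,\qquad\omega(\lambda,\mu):=\frac{\lambda+\mu}{|\lambda|+|\mu|}.$$
Until Theorem 3.3 we assume that $Y$ is nonsingular. Since $F'_Y(Y)=|Y|$, the remainder $R:=|Y|-|X|-F'_Y(H)$ equals $F'_Y(X)-|X|$. That is,
$$y_i^\top Ry_j=\sum_k\big[\omega(\lambda_i,\lambda_j)\sigma_k-|\sigma_k|\big]P_{ik}P_{jk}, \tag{5}$$
which is their equation (49). We split $R$ as
$$R=Q+\Xi+\Xi^\top,\qquad \Xi:=\sum_{i,k}\big[\omega(\lambda_i,\sigma_k)\sigma_k-|\sigma_k|\big]P_{ik}\,y_ix_k^\top . \tag{6}$$
The matrix $Q$ defined by (6) will be factorized. The matrix $\Xi$ is of first order in $H$, and we shall need the cancellation between $\Xi$ and $\Xi^\top$.

LEMMA 3.1. *We have $\|Q\|^2\lesssim\Omega(X,H)$.*

PROOF. By (5) and (6), $y_i^\top Qy_j=\sum_ke(\lambda_i,\sigma_k,\lambda_j)P_{ik}P_{jk}$, where
$$e(\lambda,\sigma,\mu):=\sigma[\omega(\lambda,\mu)-\omega(\lambda,\sigma)-\omega(\mu,\sigma)]+|\sigma| .$$
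Terms with $\sigma_k=0$ vanish. Replacing $(X,H)$ by $(-X,-H)$ changes neither the values of $e$ nor $\Omega$. It is therefore enough to estimate the part $Q_+$ of $Q$ that comes from $\sigma_k>0$.

For $\sigma>0$ and $\lambda\ne0$, set
$$u_0(\lambda,\sigma):=1_{\lambda>0}\frac{\lambda-\sigma}{\lambda+\sigma},\qquad u_1(\lambda,\sigma):=1_{\lambda<0}\frac{\sigma}{\sigma+|\lambda|},\qquad u_2(\lambda,\sigma):=1_{\lambda<0}\frac{|\lambda|}{\sigma+|\lambda|}.$$
The function $e$ is symmetric in $\lambda$ and $\mu$, so there are three cases. Let $a,b>0$.

*Case 1.* $\lambda=a$ and $\mu=b$. Then $e=0$.

*Case 2.* $\lambda=a$ and $\mu=-b$. Then
$$e=\frac{2\sigma b(a-\sigma)}{(a+b)(\sigma+b)}=2\sigma u_0(\lambda,\sigma)\Big[\frac{b}{a+b}u_1(\mu,\sigma)+\frac{a}{a+b}u_2(\mu,\sigma)\Big].$$

*Case 3.* $\lambda=-a$ and $\mu=-b$. Then
$$e=\frac{2\sigma(ab-\sigma^2)}{(\sigma+a)(\sigma+b)}=2\sigma\big[u_2(\lambda,\sigma)u_2(\mu,\sigma)-u_1(\lambda,\sigma)u_1(\mu,\sigma)\big].$$

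Thus $e$ is a combination of the products $\sigma u_\alpha(\lambda,\sigma)u_\beta(\mu,\sigma)$, with coefficients that are bounded by $2$ and independent of $\sigma$. Define
$$W_\alpha:=\sum_i\sum_{\sigma_k>0}\sigma_k^{1/2}u_\alpha(\lambda_i,\sigma_k)P_{ik}\,y_ix_k^\top .$$
Computing the Frobenius norm in the basis $(y_i)$, we obtain
$$\|Q_+\|\le2\sum_{\alpha,\beta}\|W_\alpha W_\beta^\top\|\le2\Big(\sum_\alpha\|W_\alpha\|_4\Big)^2. \tag{7}$$

Fix $\alpha$ and $\eta$. For $\sigma\in[\eta,2\eta]$, write $(\sigma/\eta)^{1/2}u_\alpha=\psi\delta$, where
$$\psi(\lambda,\sigma):=\Big(\frac\sigma\eta\Big)^{1/2}\,\frac{u_\alpha(\lambda,\sigma)}{\sigma-\lambda}\,\frac{(\lambda-\mathrm i\eta)(\sigma-\mathrm i\eta)}{\eta}.$$
For $\alpha=0,1,2$ the middle factor is, respectively,
$$-\frac{1_{\lambda>0}}{\sigma+|\lambda|},\qquad\frac{1_{\lambda<0}\,\sigma}{(\sigma+|\lambda|)^2},\qquad\frac{1_{\lambda<0}\,|\lambda|}{(\sigma+|\lambda|)^2}.$$
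Hence $|\psi|+\eta|\partial_\sigma\psi|\lesssim1$, uniformly in $\lambda$. Let $\Pi_\eta:=1_{[\eta,2\eta)}(X)$. By (3) and the fundamental theorem of calculus,
$$\eta^{-1/2}W_\alpha\Pi_\eta=\psi(Y,\eta)\Delta\Pi_\eta+\int_\eta^{2\eta}\partial_\sigma\psi(Y,s)\,\Delta\Pi_\eta\,1_{(s,\infty)}(X)\,ds .$$
It follows that $\|\eta^{-1/2}W_\alpha\Pi_\eta\|_p\lesssim\|\Delta\Pi_\eta\|_p$ for $p=r$ and $p=\infty$. On the range of $\Pi_\eta$ we have $C\succeq I/2$. Lemma 2.3 therefore gives
$$\|\eta^{-1/2}W_\alpha\Pi_\eta\|_\infty\lesssim1,\qquad\|\eta^{-1/2}W_\alpha\Pi_\eta\|_r^r\lesssim N .$$
Since $W_\alpha=(\log2)^{-1}\int_0^\infty W_\alpha\Pi_\eta\,d\eta/\eta$, Lemma 2.1 with $(a,b)=(r,4)$ shows that $\|W_\alpha\|_4^4\lesssim\Omega(X,H)$. Together with (7), this proves the lemma. $\square$

LEMMA 3.2. *We have $\|\Xi+\Xi^\top\|^2\lesssim\Omega(X,H)$.*

PROOF. For $(\lambda,\sigma)\neq(0,0)$, an elementary integration gives
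$$\omega(\lambda,\sigma)=\frac2\pi\int_0^\infty\frac{\eta^2(\lambda+\sigma)\,d\eta}{(\lambda^2+\eta^2)(\sigma^2+\eta^2)}=\frac2\pi\int_0^\infty\operatorname{Im}\frac{\eta}{(\lambda-\mathrm i\eta)(\sigma-\mathrm i\eta)}\,d\eta .$$
Using $|\sigma|=\omega(\sigma,\sigma)\sigma$ for $\sigma\ne0$, we get
$$\omega(\lambda,\sigma)\sigma-|\sigma|=\frac2\pi\int_0^\infty\operatorname{Im}\Big[\delta(\lambda,\sigma)\frac{\sigma}{\sigma-\mathrm i\eta}\Big]d\eta ,$$
and this also holds for $\sigma=0$. Let $\Gamma:=XG$, a contraction. Both $\Gamma$ and $\Delta$ equal their transposes, so (3) implies
$$\Xi+\Xi^\top=\frac2\pi\int_0^\infty\operatorname{Im}(\Delta\Gamma+\Gamma\Delta)\,d\eta .$$
Substitute $\Delta=Z-BTB$. By Lemma 2.3 and Lemma 2.1 with $(a,b)=(r/2,2)$, the contribution of $Z$ has squared norm $\lesssim\Omega(X,H)$. It remains to estimate
$$\Psi:=\int_0^\infty\operatorname{Im}(BTB\,\Gamma+\Gamma\,BTB)\,d\eta .$$

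From now on, entries are taken in the basis $(x_k)$, and a prime means $d/d\eta$. If $\sigma_k=\sigma_l=0$, then $\Psi_{kl}=0$. For any other pair $(k,l)$, let
$$\phi:=\frac{\eta^2}{(\sigma_k-\mathrm i\eta)(\sigma_l-\mathrm i\eta)},\qquad\text{so that}\qquad\eta\phi'=\phi\,(\Gamma_{kk}+\Gamma_{ll}).$$
Also let
$$\widetilde H:=\Lambda^{1/2}T\Lambda^{1/2}=H(I+\mathrm i\Lambda^{-1}H)^{-1}.$$
Since $BTB=\eta G\widetilde HG$, we have
$$\Psi_{kl}=\int_0^\infty\big[(\operatorname{Im}\phi)'\operatorname{Re}\widetilde H_{kl}+(\operatorname{Re}\phi)'\operatorname{Im}\widetilde H_{kl}\big]d\eta. \tag{8}$$
Note that
$$\operatorname{Im}\phi=\frac{\eta^3(\sigma_k+\sigma_l)}{(\sigma_k^2+\eta^2)(\sigma_l^2+\eta^2)}.$$
The inequality $(|\sigma|+\eta)^2\le2(\sigma^2+\eta^2)$ gives
$$|\operatorname{Im}\phi|\le4d_kd_l(c_k+c_l),\qquad\eta|\phi'|\le4d_kd_l(c_k+c_l). \tag{9}$$

We integrate the first term of (8) by parts. There are no boundary terms, because $\operatorname{Im}\phi$ tends to zero at $0$ and at $\infty$, while $\widetilde H$ stays bounded since $\|T\|_\infty\le\min\{1,\|H\|_\infty/\eta\}$. Differentiation gives
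$$\eta\widetilde H'=\mathrm i\eta\widetilde H\Lambda^{-2}\widetilde H=\mathrm i\Lambda^{1/2}TDT\Lambda^{1/2}.$$
Hence, with the symmetric matrix $K_3:=K_1DK_2+K_2DK_1$,
$$\eta\operatorname{Re}\widetilde H'=\Lambda^{1/2}K_3\Lambda^{1/2},\qquad\operatorname{Im}\widetilde H=-\Lambda^{1/2}K_2\Lambda^{1/2}.$$
Since $\Lambda_{kk}=\eta/d_k$, relations (8) and (9) yield
$$|\Psi_{kl}|\le4(I_{kl}+I_{lk}),\qquad I_{kl}:=\int_0^\infty c_kd_k^{1/2}\big(|(K_2)_{kl}|+|(K_3)_{kl}|\big)\,d\eta .$$
From $\eta d_k'=c_kd_k$ we get $\int_0^\infty c_kd_k^{1-\theta}\,d\eta/\eta\le(1-\theta)^{-1}$. By the Cauchy–Schwarz inequality,
$$I_{kl}^2\lesssim\int_0^\infty c_kd_k^{\theta}\big((K_2)_{kl}^2+(K_3)_{kl}^2\big)\eta\,d\eta .$$
Summing over $k$ and $l$ gives
$$\|\Psi\|^2\lesssim\int_0^\infty\big(M+\|UK_3\|^2\big)\eta\,d\eta .$$
Finally, $K_3=K_2(I+D)K_1-K_1CK_2$ and $\|K_1\|_\infty\le1/2$. By (2) and $r<4$,
$$\|UK_3\|\le\|UK_2\|+\|C^{1/2}K_1\|_4\|C^{1/2}K_2\|_4\le M^{1/2}+N^{1/2}.$$
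Thus $\|\Psi\|^2\lesssim\Omega(X,H)$. $\square$

THEOREM 3.3. *For all $X,H\in\mathcal S^n$ and all $V\in\partial F_{X+H}$,*
$$\|F(X+H)-F(X)-V(H)\|^2\lesssim\Omega(X,H).$$

PROOF. For nonsingular $X+H$, combine (6) with Lemmas 3.1 and 3.2. By the continuity of $\Omega(X,\cdot)$, the inequality passes to limits of derivatives. By convexity, it passes to their convex hull. $\square$

**4. Uniform estimates for some matrix functions.**

**4.1. The square-function inequalities.** We now integrate the majorant along a ray.

THEOREM 4.1. *For every $\theta\in[0,1)$ there is a constant $\gamma_\theta$, depending only on $\theta$, such that for all $n$ and all $X,H\in\mathcal S^n$ with $H\neq0$,*
$$\sup_{t>0}\frac{\rho(t)^2}{t^{2+2\theta}}+\int_0^\infty\frac{\rho(t)^2}{t^{2+2\theta}}\,\frac{dt}{t}\;\le\;\gamma_\theta\,\|H\|_\infty^{2\theta}\sum_{\sigma_k\ne0}\frac{\|Hx_k\|^2}{|\sigma_k|^{2\theta}}. \tag{10}$$
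*In particular, (1) holds.*

PROOF. The function $\rho$ is upper semicontinuous, hence measurable. Let $p:=2+2\theta$ and $h:=\|H\|_\infty$. For a nonnegative function $g$ of $t$, write
$$[g]:=\sup_{t>0}t^{-p}g(t)+\int_0^\infty t^{-p}g(t)\frac{dt}{t}.$$
Since $0<p<r$, we have $[\min\{1,ts\}^r]\lesssim s^p$ for every $s\ge0$.

Replacing $H$ by $tH$ replaces $K$ by $tK$. Denote the resulting $N$ and $M$ by $N_t$ and $M_t$. The preceding scalar bound gives $[N_t]\lesssim\|C^{1/2}K\|_p^p$. Since $s^4/(1+s^2)^2\le\min\{1,|s|\}^r$, diagonalizing $K$ also gives $[M_t]\lesssim\operatorname{Trace}(U^2|K|^p)$. We claim that both quantities are at most
$$h^{2\theta}\eta^{-p}\sum_kc_kd_k^{1+\theta}\|Hx_k\|^2. \tag{11}$$

Note that $K=\eta^{-1}D^{1/2}HD^{1/2}$. For the second quantity,
$$\operatorname{Trace}(U^2|K|^p)\le\|K\|_\infty^{2\theta}\|UK\|^2\le h^{2\theta}\eta^{-p}\|UD^{1/2}H\|^2,$$
which is (11). For the first,
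$$\|C^{1/2}K\|_p^p\le\eta^{-p}\operatorname{Trace}\big((HCDH)^{1+\theta}\big).$$
For a unit vector $v$, Hölder's inequality gives
$$\Big(\sum_kc_kd_k(x_k^\top Hv)^2\Big)^{1+\theta}\le h^{2\theta}\sum_k(c_kd_k)^{1+\theta}(x_k^\top Hv)^2 .$$
Summing over an orthonormal eigenbasis of $HCDH$ and using $c_k\le1$ proves the claim.

By Theorem 3.3 and Tonelli's theorem,
$$[\rho^2]\lesssim\int_0^\infty\big([N_t]+[M_t]\big)\eta\,d\eta\lesssim h^{2\theta}\sum_k\|Hx_k\|^2\int_0^\infty c_kd_k^{1+\theta}\eta^{1-p}\,d\eta .$$
The last integral is zero if $\sigma_k=0$. Otherwise, the substitution $\eta=|\sigma_k|s$ turns it into
$$|\sigma_k|^{-2\theta}\int_0^\infty s^{-\theta}(1+s)^{-2-\theta}\,ds,$$
which is finite because $\theta<1$. $\square$

Directional differentiability of $F$ is Theorem 4.7 of Sun and Sun (2002). The quadratic estimate in their main theorem follows from (10).

COROLLARY 4.2. *$F$ is strongly semismooth at every $X\in\mathcal S^n$.*

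PROOF. Let $g(s)$ be the supremum of $\|R\|$ over all $H$ with $\|H\|\le s$ and $X+H$ nonsingular. This function is semialgebraic. By the growth dichotomy (van den Dries and Miller 1996), either $g$ vanishes near $0$, or $g(s)/s^a$ has a finite nonzero limit as $s\downarrow0$ for some $a$. Theorem 4.1 gives $g(s)=O(s^{1+\theta})$ for every $\theta<1$, so $a\ge2$ in the second case. Hence $g(s)=O(s^2)$. Limits and convex combinations extend this estimate to all elements of $\partial F_{X+H}$. $\square$

EXAMPLE 4.3. Theorem 4.1 is sharp in the following respects.

(a) *The bound is attained, up to the constant, at every $X$.* Let $H:=1_{(-\infty,0]}(X)-1_{(0,\infty)}(X)$. For all but finitely many $t$, we have $\rho(t)^2=4\sum_{|\sigma_k|<t}\sigma_k^2$. The integral in (10) is then $2(1+\theta)^{-1}\sum_{\sigma_k\neq0}|\sigma_k|^{-2\theta}$.

(b) *The value $\theta=1$ cannot be included.* For $X=\operatorname{diag}(1,-1)$ and $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, we have $\rho(t)=\sqrt2\,(1-(1+t^2)^{-1/2})$. Hence $\int_0^1\rho(t)^2t^{-5}dt=\infty$.

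(c) *The square in (1) cannot be replaced by a lower power.* Let $X=\operatorname{diag}(2,4,\dots,2^n)$ and $H=-I$. Then $\rho(t)/(t\|H\|)\ge n^{-1/2}$ on $(2,2^{n+1})$, an interval of logarithmic measure $n\log2$.

(d) *The direction cannot depend on $t$.* For the same $X$, the unit direction $H=-x_kx_k^\top$ with $\sigma_k=2^k$ gives $\rho(t)\ge t$ on $(2^k,2^{k+1})$. A supremum over unit directions inside (1) would make the integral at least $n\log2$.

**4.2. Variation of the derivative along a line.** In the formulation of Mifflin (1977) and Qi and Sun (1993), semismoothness requires in particular that $V_t(H)$ converge as $t\downarrow0$ whenever $V_t\in\partial F_{X+tH}$. We next bound the oscillation of $V_t(H)$ on the entire line. The constants in this subsection are universal.

LEMMA 4.4. *If $X$ and $Y=X+H$ are nonsingular, then*
$$\|F'_Y(H)-F'_X(H)\|^2\lesssim\|H\|_\infty\operatorname{Trace}\big[(\operatorname{sgn}Y-\operatorname{sgn}X)H\big].$$

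PROOF. We may assume $h:=\|H\|_\infty>0$. Since $y_i^\top Hx_k=(\lambda_i-\sigma_k)P_{ik}$, the trace equals
$$\tau:=2\sum_{\lambda_i\sigma_k<0}(|\lambda_i|+|\sigma_k|)P_{ik}^2 .$$
The matrix $F'_X(H)-F'_Y(H)$ is the sum of $R$ and the remainder obtained by exchanging $X$ and $Y$. It therefore suffices to prove $\|R\|^2\lesssim h\tau$. By the symmetry of $R$ and the change $(X,Y)\to(-X,-Y)$, only two blocks of (5) need to be considered.

*Case 1.* $\lambda_i,\lambda_j<0$. This block is $-2A$, where $A:=\Pi[X]_+\Pi\succeq0$ and $\Pi:=1_{(-\infty,0)}(Y)$. Clearly $\operatorname{Trace}A\le\tau$. Let $\Pi_h:=1_{(h,\infty)}(X)$. Differentiating $e^{-sX}\Pi_h\Pi e^{sY}$ gives the standard Sylvester integral (Bhatia 1997, §VII.2)
$$\Pi_h\Pi=-\int_0^\infty e^{-sX}\Pi_hH\Pi e^{sY}\,ds .$$
For $\sigma>h$ we have $\sigma^{1/2}e^{-s\sigma}\le s^{-1/2}e^{-sh/2}$. Thus $\|[X]_+^{1/2}\Pi_h\Pi\|_\infty\le(2\pi h)^{1/2}$, and so $\|A\|_\infty\le(1+2\pi)h$. It follows that $\|A\|^2\le\|A\|_\infty\operatorname{Trace}A\lesssim h\tau$.

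*Case 2.* $\lambda_i=a>0$ and $\lambda_j=-b<0$. Here $\sum_kP_{ik}P_{jk}=0$, so we may add $2ab/(a+b)$ to the bracket in (5). This gives
$$y_i^\top Ry_j=\frac{2b}{a+b}\sum_{\sigma_k>0}(a-\sigma_k)P_{ik}P_{jk}+\frac{2a}{a+b}\sum_{\sigma_k<0}(b+\sigma_k)P_{ik}P_{jk}.$$
The two terms are treated alike, with the roles of $i$ and $j$ exchanged. For the first, fix $j$ and write $\sum_{\sigma_k>0}P_{jk}x_k=v+w$, where $v$ collects the indices with $\sigma_k+b>h$. The first term equals $2b(a+b)^{-1}y_i^\top(Hv+aw-Xw)$. The sum of its squares over $i$ is at most
$$4\big(h\|v\|+b\|w\|+\|Xw\|\big)^2\lesssim h\sum_{\sigma_k>0}(\sigma_k+b)P_{jk}^2 .$$
Summing over $j$ completes the proof. $\square$

THEOREM 4.5. *There is a universal constant $\gamma$ such that, for all $n$, all $X,H\in\mathcal S^n$, all real $t_0<\dots<t_m$, and all $V_j\in\partial F_{X+t_jH}$,*
$$\sum_{j=1}^m\|V_j(H)-V_{j-1}(H)\|^2\le\gamma\,\|H\|_\infty\|H\|_1 .$$

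PROOF. The left side is convex in each $V_j$. We may therefore assume that $V_j$ is the limit of the derivatives of $F$ along a sequence of nonsingular matrices tending to $X+t_jH$. After passing to a subsequence, the signs of these matrices converge to a contraction $S_j$. Apply Lemma 4.4 to the sequences with indices $j-1$ and $j$, pass to the limit, and divide by $(t_j-t_{j-1})^2$. We obtain
$$\|V_j(H)-V_{j-1}(H)\|^2\lesssim\|H\|_\infty\operatorname{Trace}[(S_j-S_{j-1})H].$$
The traces telescope to at most $2\|H\|_1$. $\square$

**4.3. Some consequences.** Because (1) involves no spectral gap, it can be integrated over the position of the kink.

COROLLARY 4.6. *Let $f:\mathbb R\to\mathbb R$ be Lipschitz, and suppose that $f'$ has finite total variation $v$. Let $\widehat f(X):=\sum_kf(\sigma_k)x_kx_k^\top$. Then, for all $n$ and all $X,H\in\mathcal S^n$,*
$$\int_0^\infty\|\widehat f(X+tH)-\widehat f(X)-t\widehat f\,'(X+tH;H)\|^2\,\frac{dt}{t^3}\le\frac{\gamma_0}{4}\,v^2\|H\|^2 .$$

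PROOF. We can write $f(\lambda)=f(0)+\beta\lambda+\int(|\lambda-s|-|s|)\,\mu(ds)$, where $\mu$ is a signed measure of total variation $v/2$. Since $F$ is Lipschitz, dominated convergence gives
$$\widehat f\,'(Y;H)=\beta H+\int F'(Y-sI;H)\,\mu(ds).$$
Moreover, $F'(Y-sI;H)=V(H)$ for some $V\in\partial F_{Y-sI}$ (Qi and Sun 1993, Lemma 2.2). Apply (1) at each base point $X-sI$ and use Minkowski's inequality. $\square$

Following Sun and Sun (2005), one may embed a rectangular matrix $A$ as $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Corollary 4.6 then gives the same inequality, with a universal constant, for singular-value soft thresholding and for $A\mapsto(AA^\top)^{1/2}$. The choice $A=(X_1\ \ X_2)$ covers the Fischer–Burmeister function $(X_1^2+X_2^2)^{1/2}-X_1-X_2$.

COROLLARY 4.7. *Let $\mathcal A,\mathcal B$ be linear operators on $\mathcal S^n$, let $Z_0\in\mathcal S^n$, and let $X$ be a zero of $\Phi(Z):=\mathcal A(Z)+\mathcal B([Z]_+)-Z_0$. Suppose that, for every generalized derivative $V$ of $[\cdot]_+$ at every point, $\mathcal A+\mathcal BV$ is invertible and $(\mathcal A+\mathcal BV)^{-1}\mathcal B$ has operator norm at most $\kappa$. Fix $H\ne0$ and $\varepsilon>0$. Let $\mathcal T$ be the set of $t>0$ for which some Newton step*
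$$Z^+=Z-(\mathcal A+\mathcal BV)^{-1}\Phi(Z),$$
*with $Z=X+tH$ and $V$ taken at $Z$, satisfies $\|Z^+-X\|>\varepsilon\|Z-X\|$. Then*
$$\int_{\mathcal T}\frac{dt}{t}\le\frac{\gamma_0\kappa^2}{4\varepsilon^2}.$$

PROOF. We have
$$Z^+-X=-(\mathcal A+\mathcal BV)^{-1}\mathcal B\big([Z]_+-[X]_+-V(Z-X)\big).$$
Hence $\|Z^+-X\|\le\kappa\rho(t)/2$, and the claim follows from (1) and Chebyshev's inequality. $\square$

**5. Final remarks.** Along a fixed ray, the total semismoothness defect of the matrix absolute value obeys, up to a universal factor, the bound that holds for diagonal matrices. Small eigenvalues of the base point determine the scales at which the defect occurs, but they cannot push its square integral beyond this bound.

We have not tried to optimize the constants; Example 4.3(a) shows that the best constant in (1) is at least $2$. We do not know whether $\|H\|_\infty\|H\|_1$ can be replaced by $\|H\|^2$ in Theorem 4.5. Corollary 4.7 concerns single steps from a fixed ray. In view of Example 4.3(d), using (1) to count the iterations of a complete Newton method would require control of the directions of the iterates.
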